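# The Fenchel Conjugate of the Antidistance Function and Uniform Convexity of Banach Spaces

Claude

*Autonomous unpublished manuscript*

In every 2-uniformly convex Banach space the Fenchel conjugate of the antidistance function of a bounded set has a locally Lipschitz Fréchet derivative on the open dual unit ball. Among uniformly smooth spaces of dimension at least three, no other space has this property for all bounded sets. Neither of these two restrictions can be dropped. For arbitrary Banach spaces the equivalence, and its Hölder counterpart, hold up to renorming. The best Lipschitz constant on smaller balls is found in Hilbert spaces, and the exact order of the best Hölder constant is found in $L_p$, $1<p<\infty$.

Keywords: Antidistance function, Fenchel conjugate, Fréchet derivative, convex envelope, uniform convexity.

2020 Mathematics Subject Classification: 49J52, 46B20, 41A65.

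## 1. Introduction

When a function built from a Hilbert norm is smooth, it is natural to ask which property of the norm is responsible. Here this question is studied for the Fenchel conjugate $\Delta_S^*$ of the antidistance function $\Delta_S(x)=\sup_{s\in S}\|x-s\|$ of a bounded set $S$. Zagrodny [13, Theorem 4.9] proved that in a Hilbert space $\Delta_S^*$ has a locally Lipschitz Fréchet derivative on the open unit ball. As noted there, the Lipschitz property of $(\partial\Delta_S)^{-1}$ goes back to Westphal and Schwartz [12]. The latter paper also treats qualitative properties of $\partial\Delta_S$ in Banach spaces, and no novelty is claimed here for the mere continuity of its inverse. For a description of antidistance functions on $\mathbb R^n$ through their conjugates see [9].

We extend the Hilbert space theorem to all 2-uniformly convex spaces, with a quantitative substitute in every uniformly convex space, see Theorem 4.2 and Corollary 4.3. The main result, Theorem 6.3, says that a uniformly smooth space of dimension at least three satisfies the conclusion of [13, Theorem 4.9] if and only if it is 2-uniformly convex. There are exceptions among smooth planes and among nonsmooth spaces of each finite dimension $d\ge3$, see Example 6.5. In arbitrary Banach spaces the equivalence holds up to renorming, or when the constants are uniform in $S$, see Theorem 6.1. Related characterizations of uniform convexity use Chebyshev centers and perturbations of the set [1, 11]. In Theorem 6.3 the set is not perturbed, and no uniformity in $S$ is assumed.

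The Hilbert case is sharpened as well. On the ball of radius $1-\delta$, the estimates in [13, Corollaries 3.2 and 4.2] give a Lipschitz constant of order $r(S)\delta^{-2}$, where $r(S)$ is the Chebyshev radius. The best constant is $r(S)(2\delta-\delta^2)^{-3/2}$, see Theorem 5.1. In $L_p$, $1<p\le 2$, its exact order is $r(S)\delta^{-1-1/p}$, see Theorem 5.2.

The Banach space estimates come from viewing $\Delta_S^*$ as a convex envelope. De Philippis and Figalli [5] proved that the envelope of a Lipschitz $(1+\alpha)$-semiconcave function on a bounded convex $C^{1,\beta}$ domain of $\mathbb R^n$ is locally $C^{1,\min\{\alpha,\beta\}}$, see also [10]. Envelopes over a whole Banach space are treated in [2, 4] by translating an almost optimal convex combination. We borrow that idea. Since a translation leaves the domain, we move each point tangentially and change the weights. This extends the interior theorem of [5] to Banach spaces and general moduli, with dimension-free constants, see Theorem 3.2.

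## 2. Preliminaries

Throughout, $X$ and $E$ are real Banach spaces of dimension at least two. Closed balls are written $\mathbb B[x,r]$, and $d_K$ is the distance to a set $K$. We put
$$\mathbb U:=\{x^*\in X^*\mid \|x^*\|<1\},\qquad \mathbb U_\delta:=\{x^*\in X^*\mid\|x^*\|\le1-\delta\},\quad \delta\in\,]0,1[.$$
The numbers $\alpha\in\,]0,1]$ and $q\ge2$ are always related by $q=1+1/\alpha$. The symbol $\asymp$ denotes a two-sided estimate with positive constants.

The set $S\subset X$ is bounded and has at least two points, since singletons are trivial. We put
$$r(S):=\inf_X\Delta_S,\qquad \Delta_S^*(x^*):=\sup_{x\in X}\big(\langle x^*,x\rangle-\Delta_S(x)\big).$$
If $\Delta_S^*$ is Fréchet differentiable on $\mathbb U$, its derivative is denoted by $T_S$. Then
$$x^*\in\partial\Delta_S(x)\cap\mathbb U\ \Longrightarrow\ T_S(x^*)=x, \tag{1}$$
and for reflexive $X$ we have $x^*\in\partial\Delta_S(T_S(x^*))$ on $\mathbb U$. The least $\alpha$-Hölder constant of $T_S$ on $\mathbb U_\delta$ is denoted by $H_\alpha(S,\delta)$.

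We say that $X$ has *property* $(P_\alpha)$ if, for every $S$, the operator $T_S$ exists and is locally $\alpha$-Hölder on $\mathbb U$. Thus [13, Theorem 4.9] states that Hilbert spaces have $(P_1)$.

The space $X$ is *$q$-uniformly convex* if, for some $c>0$, we have $\|\frac{a+b}2\|\le1-c\|a-b\|^q$ whenever $\|a\|,\|b\|\le1$. The modulus of smoothness is the convex nondecreasing function
$$\rho_X(t):=\sup\{\tfrac12(\|u+h\|+\|u-h\|)-1\mid \|u\|=1,\ \|h\|\le t\}.$$
The space is *uniformly smooth* if $\rho_X(t)=o(t)$, and *$p$-uniformly smooth* if $\rho_X(t)\le Ct^p$. Every space satisfies the last inequality with $p=1$.

The following facts are classical, see [6, 8]. Uniformly convex spaces and uniformly smooth spaces are reflexive, and these two properties are dual to each other. The same duality holds for power types with conjugate exponents. For $1<p<\infty$ the space $L_p$ is $\max\{p,2\}$-uniformly convex and $\min\{p,2\}$-uniformly smooth.

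For $x\ne0$ let $J(x)$ be the set of norm-one functionals $f$ with $\langle f,x\rangle=\|x\|$. In a uniformly smooth space $J(x)=\{j(x)\}$, and $j$ is uniformly continuous on $\{\|x\|\ge1/2\}$. The definition of $\rho_X$ gives
$$0\le\|u+h\|-1-\langle f,h\rangle\le2\rho_X(\|h\|)\quad\text{for }\|u\|=1,\ f\in J(u). \tag{2}$$
If $S$ is finite, or if $S$ is compact and $\dim X<\infty$, the rule for the subdifferential of a maximum [7, 14] gives
$$\partial\Delta_S(x)=\operatorname{conv}\bigcup\{J(x-s)\mid s\in S,\ \|x-s\|=\Delta_S(x)\}. \tag{3}$$
For $x^*\in\partial\Delta_S(x)$ we measure quadratic growth by
$$c_S(x,x^*):=\liminf_{h\to0}\frac{\Delta_S(x+h)-\Delta_S(x)-\langle x^*,h\rangle}{\|h\|^2}.$$

**Fact 2.1.** *Let $x^*\in\partial\Delta_S(x)$. Suppose that $T_S$ exists and $\|T_S(y^*)-x\|\le M\|y^*-x^*\|^\alpha$ on $\mathbb B[x^*,\varepsilon]\subset\mathbb U$, where $M>0$. Then*
$$\Delta_S(x+h)-\Delta_S(x)-\langle x^*,h\rangle\ge q^{-1}M^{1-q}\|h\|^q\quad\text{for }\|h\|\le M\varepsilon^\alpha .$$

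*Proof.* For $\|k^*\|\le\varepsilon$, integration gives
$$\Delta_S^*(x^*+k^*)\le\Delta_S^*(x^*)+\langle k^*,x\rangle+\tfrac{M}{1+\alpha}\|k^*\|^{1+\alpha}.$$
By the Fenchel inequality, the left side of the assertion is at least $\langle k^*,h\rangle-\frac M{1+\alpha}\|k^*\|^{1+\alpha}$. Take $k^*\in(\|h\|/M)^{1/\alpha}J(h)$. □

**Fact 2.2.** *If $c>0$ and $\max_\pm\|u\pm h\|\ge1+c\|h\|^q$ whenever $\|u\|=1$ and $\|h\|\le1$, then $X$ is $q$-uniformly convex.*

*Proof.* Let $\|m\pm h\|\le1$, and write $m=\|m\|u$ with $\|u\|=1$. Then $\|u\pm h\|\le2-\|m\|$, so $\|m\|\le1-c\|h\|^q$. □

**Fact 2.3.** *Let $X$ be strictly convex, $S$ compact and $x\ne y$. If $\partial\Delta_S(x)$ and $\partial\Delta_S(y)$ both meet $\mathbb U$, then they are disjoint.*

*Proof.* The subgradient inequalities give $|\Delta_S(x)-\Delta_S(y)|<\|x-y\|$. A common subgradient would make $\Delta_S$ affine on $[x,y]$. For $s\in S$ farthest from $(x+y)/2$ we would get
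$$\Delta_S(x)+\Delta_S(y)=\|(x-s)+(y-s)\|\le\|x-s\|+\|y-s\|\le\Delta_S(x)+\Delta_S(y).$$
By strict convexity $x-s$ and $y-s$ would lie on one ray from the origin. Hence $\|x-y\|=|\Delta_S(x)-\Delta_S(y)|$, a contradiction. □

## 3. Subgradients of convex envelopes

Let $K\subset E$ be bounded, closed and convex, with nonempty interior and diameter $D$. Let $v:K\to\mathbb R$ be $L$-Lipschitz, and suppose that
$$v(a)+v(b)-2v(\tfrac{a+b}2)\le\omega(\|a-b\|)\quad\text{for }a,b\in K,$$
where $\omega\ge0$ is nondecreasing. The *convex envelope* $\Gamma(z)$ is the infimum of $\sum\lambda_iv(z_i)$ over all finite convex combinations $z=\sum\lambda_iz_i$ of points of $K$. It is convex and its oscillation on $K$ is at most $LD$. Hence it is continuous and subdifferentiable on $\operatorname{int}K$.

A *supporting pair* $(b,\ell)$ consists of $b\in K$ and $\ell\in E^*$ with $\|\ell\|=1$ and $\ell(b)=\max_K\ell$. Fix a ball $\mathbb B[z,\delta]\subset K$. Then $\ell(b-z)\ge\delta$ for each supporting pair, and
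$$\Pi_{b,\ell}h:=h-\frac{\ell(h)}{\ell(b-z)}(b-z)$$
is a projection onto $\ker\ell$. Taking suprema over all supporting pairs, put
$$\kappa:=\sup_{(b,\ell)}\|\Pi_{b,\ell}\|\ge1,\qquad e(t):=\sup_{(b,\ell)}\ \sup_{\|h\|\le t}d_K(b+\Pi_{b,\ell}h).$$

**Proposition 3.1.** *Suppose that the subgradients of $\Gamma$ at points of $\mathbb B[z,\delta/2]$ have norm at most $M$. If $0<t\le\delta/4$, $\|z'-z\|\le t$, $\xi\in\partial\Gamma(z)$ and $\xi'\in\partial\Gamma(z')$, then*
$$t\|\xi'-\xi\|\le\Omega:=\omega(8\kappa t)+2(M+L)e(2t).$$

*Proof.* Put $g(h):=\Gamma(z+h)-\Gamma(z)-\xi(h)\ge0$. For $\|k\|\le t$ we have
$$(\xi'-\xi)(k)\le g(z'-z+k)-g(z'-z).$$
So it suffices to prove $g(h)\le\Omega$ for $\|h\|\le2t$.

Fix such an $h$ and $\varepsilon>0$. Let $A$ be the affine function supporting $\Gamma$ at $z$ with slope $\xi$, and let $A'$ be a continuous affine function supporting $\Gamma$ at $z+h$. Both are $M$-Lipschitz on $E$ and do not exceed $v$ on $K$. Moreover, $g(h)=(A'-A)(z+h)$.

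Choose a convex combination $z=\sum\lambda_iz_i$ in $K$ with $\sum\lambda_i(v-A)(z_i)\le\varepsilon$. Write $z_i=z+\theta_i(b_i-z)$, where $\theta_i\in[0,1]$ and $(b_i,\ell_i)$ is a supporting pair. Put
$$a_i:=-\frac{\ell_i(h)}{\ell_i(b_i-z)}\in[-\tfrac12,\tfrac12],\qquad k_i:=h+a_i(z_i-z)=(1-\theta_i)h+\theta_i\Pi_{b_i,\ell_i}h.$$
Then $\|k_i\|\le2\kappa t$ and
$$z_i\pm k_i=(1-\theta_i)(z\pm h)+\theta_i(b_i\pm\Pi_{b_i,\ell_i}h).$$
The convexity of $d_K$ yields $d_K(z_i\pm k_i)\le e(2t)$. Since also $z_i\in K$, there are points $w_i^\pm\in K$ within distance $\min\{e(2t)+\varepsilon,\|k_i\|\}$ of $z_i\pm k_i$. Their mutual distance is at most $8\kappa t$, and their midpoint is within $e(2t)+\varepsilon$ of $z_i$. Therefore
$$\begin{aligned}(A'-A)(z_i+k_i)&=A'(z_i+k_i)+A(z_i-k_i)-2A(z_i)\\&\le v(w_i^+)+v(w_i^-)+2M(e(2t)+\varepsilon)-2A(z_i)\\&\le2(v-A)(z_i)+\Omega+2(M+L)\varepsilon .\end{aligned} \tag{4}$$

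Let $\mu_i$ be the weights with sum one that are proportional to $\lambda_i/(1+a_i)$. Then $0\le\mu_i\le3\lambda_i$. Since $z_i+k_i=z+h+(1+a_i)(z_i-z)$, we have $\sum\mu_i(z_i+k_i)=z+h$. Averaging (4) and using $v-A\ge0$, we get
$$g(h)\le6\varepsilon+\Omega+2(M+L)\varepsilon .$$
Let $\varepsilon\downarrow0$. □

Let $\sigma_K(t)$ be the supremum of $d_K(b+k)$ over all supporting pairs $(b,\ell)$ and all $k\in\ker\ell$ with $\|k\|\le t$.

**Theorem 3.2.** *If $\mathbb B[z,\delta]\subset K$, $0<t\le\delta/4$, $\|z'-z\|\le t$, $\xi\in\partial\Gamma(z)$ and $\xi'\in\partial\Gamma(z')$, then*
$$\|\xi'-\xi\|\le\frac1t\,\omega\Big(\frac{16Dt}\delta\Big)+\frac{5LD}{\delta t}\,\sigma_K\Big(\frac{4Dt}\delta\Big).$$
*If $\omega(t)+\sigma_K(t)=o(t)$, then $\Gamma$ is Fréchet differentiable on $\operatorname{int}K$. If $\omega(t)=O(t^{1+\alpha})$ and $\sigma_K(t)=O(t^{1+\beta})$, $0<\beta\le1$, then its derivative is locally $\min\{\alpha,\beta\}$-Hölder.*

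*Proof.* Apply Proposition 3.1 with $M=2LD/\delta$, noting that $D\ge2\delta$ and $\kappa\le1+D/\delta\le2D/\delta$. If both moduli are $o(t)$, the estimate shows that $\partial\Gamma$ is single-valued and norm continuous on $\operatorname{int}K$. This implies Fréchet differentiability. The last assertion is immediate. □

## 4. Fréchet differentiability of the conjugate in uniformly convex spaces

Let $X$ be reflexive, so that $\Delta_S$ attains its infimum $r:=r(S)$. Translating $S$ adds a linear function to $\Delta_S^*$, so we may assume $S\subset\mathbb B[0,r]$. We apply Section 3 with $E=X^*$, with $K$ its closed unit ball, and with
$$v(z^*):=\inf_{s\in S}\langle z^*,s\rangle .$$
This function is concave and $r$-Lipschitz, so $\omega=0$ and $L=r$.

**Lemma 4.1.** *In this setting $\Gamma=\Delta_S^*$ on $\mathbb U$. Let $x^*\in\mathbb U_\delta$, and let $\tau\in\,]0,1]$ satisfy $\rho_X(\tau)\le\delta$. Then:*

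(i) *$\|x\|\le4r/\tau$ for every $x\in\partial\Gamma(x^*)$;*

(ii) *$\kappa\le4/\tau$ for $z=x^*$.*

*Proof.* We have $\Delta_S(x)=\sup_{z^*\in K}(\langle z^*,x\rangle-v(z^*))$. Hence $\Delta_S^*\le v$ on $K$, and $\Delta_S^*\le\Gamma$ by convexity. If $x^*\in\mathbb U$ and $x\in\partial\Gamma(x^*)$, the same formula gives $\Delta_S(x)\le\langle x^*,x\rangle-\Gamma(x^*)$. Thus $\Delta_S^*(x^*)=\Gamma(x^*)$ and $x^*\in\partial\Delta_S(x)$.

(i) Let $x\ne0$ and $f\in J(x)$. For $s\in S$, inequality (2) gives
$$\begin{aligned}\|\tfrac x2-s\|&\le\tfrac12\|x\|-\langle f,s\rangle+\|x\|\rho_X(2r/\|x\|)\\&\le\Delta_S(x)-\tfrac12\|x\|+\|x\|\rho_X(2r/\|x\|).\end{aligned}$$
On the other hand, $\Delta_S(x/2)\ge\Delta_S(x)-\frac12(1-\delta)\|x\|$. Hence $\rho_X(2r/\|x\|)\ge\delta/2$. The convexity of $\rho_X$ forces $2r/\|x\|\ge\tau/2$.

(ii) Let $(b,\ell)\in X^*\times X$ be a supporting pair and put $\beta:=\langle b-x^*,\ell\rangle\ge\delta$. For every unit vector $w\in X$,
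$$2-\beta+\tau\langle b-x^*,w\rangle=\langle b,\ell+\tau w\rangle+\langle x^*,\ell-\tau w\rangle\le2+2\delta .$$
So $\|b-x^*\|\le3\beta/\tau$ and $\|\Pi_{b,\ell}\|\le1+3/\tau$. □

**Theorem 4.2.** *Let $X$ be uniformly convex and $S\subset X$ bounded. Then $T_S$ exists and is uniformly continuous on every $\mathbb U_\delta$. More precisely, let $\tau\in\,]0,1]$ satisfy $\rho_X(\tau)\le\delta$; for instance, $\tau=\delta$. If $x^*\in\mathbb U_\delta$ and $0<t:=\|y^*-x^*\|\le\delta/4$, then*
$$\|T_S(y^*)-T_S(x^*)\|\le\frac{36\,r(S)}{\tau t}\,\rho_{X^*}\Big(\frac{8t}\tau\Big).$$

*Proof.* By (2), $\sigma_K(t)\le2\rho_{X^*}(t)=o(t)$. So $T_S$ exists by Theorem 3.2 and Lemma 4.1. Lemma 4.1(i), applied with $\delta/2$ and $\tau/2$, allows $M=8r/\tau$ in Proposition 3.1. Hence
$$\|T_S(y^*)-T_S(x^*)\|\le\frac{18r}{\tau t}\,e(2t). \tag{5}$$
Finally, $e(2t)\le2\rho_{X^*}(8t/\tau)$ by Lemma 4.1(ii). □

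**Corollary 4.3.** *Every $q$-uniformly convex space $X$ has $(P_\alpha)$. If, in addition, $X$ is $p$-uniformly smooth, $1\le p\le2$, then*
$$H_\alpha(S,\delta)\le C\,r(S)\,\delta^{-(2+\alpha)/p},$$
*where $C$ does not depend on $S$ or $\delta$.*

*Proof.* Take $\tau=c\delta^{1/p}$ with a small $c\in\,]0,1]$. Since $\rho_{X^*}(t)\le Ct^{1+\alpha}$, Theorem 4.2 gives the bound $Cr\tau^{-2-\alpha}t^\alpha$ for points of $\mathbb U_\delta$ at distance $t\le\delta/4$. For $t>\delta/4$, Lemma 4.1(i) gives the bound $8r/\tau$. This suffices because $\tau^{1+\alpha}\le\delta^\alpha\le(4t)^\alpha$. The choice $p=1$ is always available. □

## 5. Optimal constants

In a Hilbert space Corollary 4.3 gives the order $\delta^{-3/2}$. The exact constant, and a bound on second derivatives, can be obtained from the inequality of [13, Corollary 3.2(i)], recalled as (6) below.

**Theorem 5.1.** *Let $X$ be a Hilbert space and $S\subset X$ bounded. Then:*

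(i) *$H_1(S,\delta)\le r(S)(2\delta-\delta^2)^{-3/2}$, with equality for every two-point set;*

(ii) *the function $x^*\mapsto-r(S)\sqrt{1-\|x^*\|^2}-\Delta_S^*(x^*)$ is convex on $\mathbb U$.*

*Proof.* Put $r=r(S)$, $x=T_S(x^*)$, $y=T_S(y^*)$, $R=\Delta_S(x)$ and $R'=\Delta_S(y)$. The function $\Delta_S^2-\|\cdot\|^2$ is a supremum of affine functions. Its convexity gives
$$R'^2\ge R^2+2R\langle x^*,y-x\rangle+\|y-x\|^2. \tag{6}$$
The right side is at least $R^2(1-\|x^*\|^2)$. Taking $y^*=0$, we obtain
$$R\le r(1-\|x^*\|^2)^{-1/2}. \tag{7}$$
Adding (6) to the inequality with $x$ and $y$ interchanged, we get
$$\|y-x\|^2\le\tfrac{R+R'}2\langle y^*-x^*,y-x\rangle+(R'-R)\big\langle\tfrac{x^*+y^*}2,y-x\big\rangle. \tag{8}$$
We also have $\langle x^*,y-x\rangle\le R'-R\le\langle y^*,y-x\rangle$.

(i) For $x^*,y^*\in\mathbb U_\delta$ the last term of (8) is at most $(1-\delta)^2\|y-x\|^2$. Together with (7) for $R$ and $R'$, this proves the bound.

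If $S=\{\pm w\}$ and $u\perp w$ is a unit vector, then (1) and (3) give $T_S(\lambda u)=r\lambda(1-\lambda^2)^{-1/2}u$. The derivative at $\lambda=1-\delta$ has norm $r(2\delta-\delta^2)^{-3/2}$.

(ii) Let $y^*=x^*+th$ and $w_t=(y-x)/t$. By (i), $w_t$ stays bounded as $t\downarrow0$. Define the positive invertible operator $Qw:=w-\langle x^*,w\rangle x^*$. Dividing (8) by $t^2$ gives $\langle Qw_t,w_t\rangle\le R\langle h,w_t\rangle+O(t)$. Since
$$2R\langle h,w_t\rangle\le\langle Qw_t,w_t\rangle+R^2\langle Q^{-1}h,h\rangle,$$
it follows from (7) that
$$\limsup_{t\downarrow0}\langle h,w_t\rangle\le R\langle Q^{-1}h,h\rangle\le\frac r{\sqrt{1-\|x^*\|^2}}\Big(\|h\|^2+\frac{\langle x^*,h\rangle^2}{1-\|x^*\|^2}\Big).$$
The last expression is the second derivative of $-r\sqrt{1-\|\cdot\|^2}$ at $x^*$ along $h$. So on each segment the derivative of the function in (ii), which is locally Lipschitz, is nondecreasing. □

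In $L_p$ the quantity $e(t)$ can be estimated directly, and this again gives the exact order.

**Theorem 5.2.** *Let $X=L_p(\mu)$, $1<p<\infty$, $\dim X\ge2$. Put $\alpha=\min\{1,\frac1{p-1}\}$ and $\gamma=\max\{\frac1p,\frac12\}$. Then*
$$\sup_S\frac{H_\alpha(S,\delta)}{r(S)}\asymp\delta^{-\alpha-\gamma}\quad\text{as }\delta\downarrow0,$$
*with constants depending only on $p$. For $p>2$ the space has $(P_\beta)$ for no $\beta>\alpha$.*

*Proof.* Let $m=p/(p-1)$, so that $X^*=L_m$ and $1+\alpha=\min\{2,m\}$. By homogeneity and Taylor's formula, real numbers $a,k$ satisfy
$$|a+k|^m-|a|^m-m|a|^{m-1}(\operatorname{sgn}a)k\asymp(|a|+|k|)^{m-2}k^2,$$
where the right side is read as zero for $k=0$. Fix $z=x^*\in\mathbb U_\delta$ and a supporting pair $(b,\ell)$, and write $\Pi=\Pi_{b,\ell}$. Then $\ell=|b|^{m-1}\operatorname{sgn}b$, so for $k\in\ker\ell$
$$\|b+k\|^m-1\asymp I(k):=\int(|b|+|k|)^{m-2}k^2\,d\mu .$$
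Moreover, $I(\lambda k)\le|\lambda|^{1+\alpha}I(k)$ for $|\lambda|\le1$.

Let $\|h\|=\delta$ and $\ell(h)\ge0$. Then $b+\Pi h=(1-\theta)b+\theta x^*+h$ with $\theta\in[0,1]$. Hence $\|b+\Pi h\|\le1+\delta$ and $I(\Pi h)\le C\delta$. Every vector of norm at most $t\le\delta$ has the form $\lambda h$ with such an $h$ and $|\lambda|\le t/\delta$. Consequently
$$e(t)\le C\delta^{-\alpha}t^{1+\alpha}\quad\text{for }t\le\delta .$$
Take $\tau=c\delta^\gamma$. The upper estimate follows from (5) for distances up to $\delta/4$, and from Lemma 4.1(i) for larger ones.

For the lower estimate take disjointly supported unit vectors $e_1,e_2$. Consider the two choices
$$(u,w)=(e_1,e_2),\qquad(u,w)=2^{-1/p}(e_1+e_2,\,e_1-e_2).$$
Put $S=\{\pm w\}$ and $N(t):=\|tu+w\|=\|tu-w\|$. In both cases $r(S)=1$, and the mean of $j(tu+w)$ and $j(tu-w)$ is $N'(t)j(u)$. Thus
$$T_S(N'(t)j(u))=tu.$$
As $t\to\infty$, we have $1-N'(t)\sim(1-\frac1p)t^{-p}$ for the first choice, and $1-N'(t)\sim\frac{p-1}2t^{-2}$ for the second.

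Use the first choice if $p\le2$ and the second otherwise, and define $t$ by $1-N'(2t)=\delta$. The points $N'(t)j(u)$ and $N'(2t)j(u)$ lie in $\mathbb U_\delta$ and are at distance $O(\delta)$. Their images are at distance $t\asymp\delta^{-\gamma}$, as required.

Finally, for the first choice $N'(t)\sim t^{p-1}$ as $t\downarrow0$. This proves the last assertion. □

Although $L_p$ behaves better for $p\ne2$, the exponent in Corollary 4.3 cannot be lowered in general.

**Example 5.3.** *For every $1<p\le2$ and $q\ge2$ there are a $p$-uniformly smooth, $q$-uniformly convex plane, a two-point set $S$, a constant $c>0$ and numbers $\delta_n\downarrow0$ such that $H_\alpha(S,\delta_n)\ge c\,\delta_n^{-(2+\alpha)/p}$.*

*Proof.* Let $m=p/(p-1)$ and $t_n=4^{-n}$. For $t\ge0$ put
$$g(t):=\sum_{n\ge1}\min\{(t-t_n)_+^\alpha,t_n^m\},\qquad\psi(t):=t^{m-1}+g(t),\qquad\varphi(\pm t):=\int_0^t\psi .$$
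The $n$th summand varies only on $[t_n,2t_n]$, and $g(t)\le2t^m$. If $s<t<2s$, at most one summand varies on $[s,t]$. If $t\ge2s$, then $g(t)\le2^{m+1}(t-s)^m$. Hence $\psi$ is $\alpha$-Hölder on bounded sets.

Let $X^*$ be $\mathbb R^2$ with unit ball $K=\{\Phi\le1\}$, where $\Phi(z)=\varphi(z_1)+z_2^2$. By the implicit function theorem its norm is $C^{1,\alpha}$ near the sphere, so $X^*$ is $(1+\alpha)$-uniformly smooth. Since $\varphi-|\cdot|^m/m$ is convex and $m\ge2$,
$$\Phi(a)+\Phi(b)-2\Phi(\tfrac{a+b}2)\ge c\|a-b\|^m\quad\text{for }a,b\in K.$$
As $\Phi$ is Lipschitz on $K$, the space $X^*$ is $m$-uniformly convex. By duality $X$ has the required power types.

For $S=\{(\pm1,0)\}$ we have $v(z)=-|z_1|$. Let $\varphi^{-1}$ be the inverse of $\varphi$ on $[0,\infty[$. The convex function $-\varphi^{-1}(1-z_2^2)$ does not exceed $v$ on $K$, and it equals $v$ at both ends of every horizontal chord. Hence it is $\Gamma$. For small $t>0$ it follows that
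$$T_S(0,\zeta(t))=\big(0,\,2\zeta(t)/\psi(t)\big),\quad\text{where }\zeta(t):=\sqrt{1-\varphi(t)}.$$
Put $\sigma_n=t_n^{m/\alpha}$ and $\delta_n=1-\zeta(t_n)\asymp t_n^m$. The points with parameters $t_n$ and $t_n+\sigma_n$ lie in $\mathbb U_{\delta_n}$, at distance at most $C\sigma_nt_n^{m-1}$. Since $\psi(t_n+\sigma_n)-\psi(t_n)\ge\sigma_n^\alpha$, their images are at distance at least $c\sigma_n^\alpha t_n^{-2(m-1)}$. The Hölder quotient is therefore at least $c\,t_n^{-(2+\alpha)(m-1)}\asymp\delta_n^{-(2+\alpha)/p}$. □

## 6. Necessity of uniform convexity

We begin with two converses to Corollary 4.3 that need no assumption on the space. The category argument and the use of a sublevel set as a new unit ball are familiar devices of renorming theory, compare [3, 6].

**Theorem 6.1.** *Let $X$ be a Banach space.*

(i) *$X$ is $q$-uniformly convex if and only if there is $M$ such that, for every $S$, the operator $T_S$ exists and $H_\alpha(S,1/2)\le Mr(S)$.*

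(ii) *$X$ has an equivalent norm with $(P_\alpha)$ if and only if it has an equivalent $q$-uniformly convex norm.*

*Proof.* Corollary 4.3 gives one implication in each statement. Suppose that $X$ has $(P_\alpha)$, or satisfies the condition on $T_S$ in (i). Apply Fact 2.1 to $S=\{\pm u\}$, $x=0$ and $x^*=0$, and extend the resulting inequality by convexity. We obtain $c(u)>0$ such that
$$\max_\pm\|u\pm h\|\ge\|u\|+c(u)\|h\|^q\quad\text{for }\|h\|\le1. \tag{9}$$
This is also true for $u=0$. In case (i), $c(u)$ can be chosen constant on the unit sphere, and Fact 2.2 applies.

In case (ii), let $F_n$ be the closed set of those $u$ for which (9) holds with $c(u)=1/n$. By the Baire theorem some $F_n$ contains a ball $\mathbb B[u_0,\varepsilon]$ with $0<\varepsilon\le1$. Put $\eta=\varepsilon^q/(2n)$ and
$$C:=\{h\in X\mid\max_\pm\|u_0\pm h\|\le\|u_0\|+\eta\}.$$
This set is closed, convex and symmetric, and $\mathbb B[0,\eta]\subset C\subset\mathbb B[0,\varepsilon]$. So its gauge is an equivalent norm.

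Let $m\pm k\in C$. Then $u_0\pm m\in F_n$ and $\|k\|\le1$, whence
$$\|u_0\pm m\|+\|k\|^q/n\le\|u_0\|+\eta .$$
Since $\|m\|\le1$, we get $(1+\|k\|^q/n)m\in C$. Thus the gauge of $m$ is at most $1-\|k\|^q/(2n)$, which proves that the new norm is $q$-uniformly convex. □

To reach the given norm from $(P_1)$ alone, infinitely many almost flat two-point sets must be combined into a single set. The next lemma puts their subdifferentials in a position that allows this. It is the only place where the third dimension is used.

**Lemma 6.2.** *Let $X$ be uniformly smooth, with $\dim X\ge3$ and property $(P_1)$. Suppose that*
$$\|u\|=1,\qquad0<\|h\|\le\varepsilon\le\tfrac12,\qquad\max_\pm\|u\pm h\|\le1+\varepsilon\|h\|^2 .$$
*Let $P=\{\pm u\}$ and $f\in X^*$, $\|f\|\le1$. Then there are $x\in X$ and $x^*\in\partial\Delta_P(x)$ such that*
$$\|x\|\le3\varepsilon,\qquad\langle x^*,u\rangle=0,\qquad c_P(x,x^*)\le32\varepsilon,$$
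*and, if $\|x^*\|<1$, also $\partial\Delta_P(x)\cap[-f,f]=\emptyset$.*

*Proof.* If $h=\lambda u+k$, then $\max_\pm\|u\pm h\|\ge1+|\lambda|-\|k\|\ge1+\|h\|-2\|k\|$. Therefore
$$d_{\mathbb Ru}(h)\ge\|h\|/4. \tag{10}$$

Let $\Sigma$ be the set of points at which $\partial\Delta_P$ meets both $\mathbb U$ and $[-f,f]$. The space is strictly convex by (9). By (1) and Fact 2.3, $\Sigma$ consists of $T_P([-f,f]\cap\mathbb U)$ and at most two further points. Let $\pi:X\to X/\mathbb Ru$ be the quotient map. Since $T_P$ is locally Lipschitz, $\pi(\Sigma)$ is covered by countably many compact sets of finite one-dimensional Hausdorff measure.

Take $w_0\notin\operatorname{span}\{u,h\}$. The lines $\pi(\lambda w_0+\mathbb Rh)$, $\lambda\in\mathbb R$, are pairwise disjoint. So only countably many of them meet $\pi(\Sigma)$ in a set of positive measure. Hence there is $w$ with $\|w\|\le\varepsilon\|h\|^2$ such that
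$$(w+th+\mathbb Ru)\cap\Sigma=\emptyset\quad\text{for almost every }t\in\mathbb R. \tag{11}$$

The convex function $\psi(t):=\min_{\lambda\in\mathbb R}\Delta_P(w+th+\lambda u)$ satisfies $1\le\psi\le1+2\varepsilon\|h\|^2$ on $[-1,1]$. It has a second order expansion almost everywhere, and
$$\int_{-1}^1(1-|t|)\psi''(t)\,dt\le\psi(1)+\psi(-1)-2\psi(0)\le4\varepsilon\|h\|^2 .$$
So we may fix $t\in\,]-1,1[$ at which the expansion exists, $\psi''(t)\le4\varepsilon\|h\|^2$, and the intersection in (11) is empty.

Let $x=w+th+\lambda u$ realize $\psi(t)$. Then $x\notin\Sigma$, which gives the last assertion. From $\psi(t)\ge1+|\lambda|-\|w+th\|$ we obtain
$$\|x\|\le2\|w+th\|+2\varepsilon\|h\|^2\le3\varepsilon .$$
Minimality in $\lambda$ provides $x^*\in\partial\Delta_P(x)$ with $\langle x^*,u\rangle=0$.

Put $G(k):=\Delta_P(x+k)-\Delta_P(x)-\langle x^*,k\rangle\ge0$. Then
$$\psi(t+\sigma)-\psi(t)-\sigma\langle x^*,h\rangle=\min_{\lambda\in\mathbb R}G(\sigma h+\lambda u). \tag{12}$$
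In particular, $\langle x^*,h\rangle=\psi'(t)$. Suppose that $0<c<c_P(x,x^*)$. By convexity there is $\eta>0$ with $G(k)\ge c\min\{\|k\|,\eta\}^2$ for all $k$. By (10), the expression in (12) is at least $c\sigma^2\|h\|^2/16$ for small $\sigma$. Hence $c\|h\|^2/16\le\psi''(t)/2$, so $c\le32\varepsilon$. □

**Theorem 6.3.** *Let $X$ be a uniformly smooth Banach space with $\dim X\ge3$. The following statements are equivalent:*

(i) *for every bounded $S\subset X$, the function $\Delta_S^*$ has a locally Lipschitz Fréchet derivative on $\mathbb U$;*

(ii) *$X$ is 2-uniformly convex.*

*Proof.* Corollary 4.3 gives (ii)⇒(i). Suppose that (i) holds and (ii) fails.

*Step 1: almost flat pairs.* By Fact 2.2, for $n\ge2$ there are unit vectors $u_n$ and vectors $k_n$ with $0<\|k_n\|\le1$ and $\max_\pm\|u_n\pm k_n\|<1+n^{-2}\|k_n\|^2$. By convexity, $u_n$ and $h_n:=k_n/n$ satisfy the assumptions of Lemma 6.2 with $\varepsilon=1/n$. Passing to a subsequence, we may assume that $j(u_n)$ converges weakly to some $f$. Let $x_n,x_n^*$ be given by the lemma for $P_n=\{\pm u_n\}$ and this $f$.

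For large $n$ put $f_n^\pm:=j(x_n\pm u_n)$. Then $\|f_n^\pm\mp j(u_n)\|\to0$. By (3), $x_n^*=\theta_nf_n^++(1-\theta_n)f_n^-$ with $\theta_n\in[0,1]$. The equality $\langle x_n^*,u_n\rangle=0$ forces $\theta_n\to1/2$, and so $\|x_n^*\|\to0$.

Discarding finitely many terms, we have $\|x_n^*\|<1$. Hence both points of $P_n$ are farthest from $x_n$, the vectors
$$u_n^\pm:=(x_n\pm u_n)/\Delta_{P_n}(x_n)$$
have norm one, and $\partial\Delta_{P_n}(x_n)=[f_n^+,f_n^-]$ is disjoint from $[-f,f]$. Separating these two segments, we find unit vectors $e_n\in X$ and numbers $\beta_n$ with
$$|\langle f,e_n\rangle|<\beta_n<\min_\pm\langle f_n^\pm,e_n\rangle\le1. \tag{13}$$

*Step 2: placing the pairs.* For $t_n\in\,]0,1/n[$ put
$$y_n:=t_ne_n,\qquad R_n:=1+t_n\beta_n,\qquad s_n^\pm:=y_n-R_nu_n^\pm .$$
The derivative of $t\mapsto\|(1+t\beta_n)u_n^\pm-te_n\|$ at zero is $\beta_n-\langle f_n^\pm,e_n\rangle<0$. By this, (13) and uniform smoothness, $t_n$ can be chosen so small that
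$$\|s_n^\pm\|<1\quad\text{and}\quad1+t_n|\langle f,e_n\rangle|+2\rho_X(t_n)<R_n .$$

Fix $n$ and let $k\to\infty$. We have $y_k\to0$, $R_k\to1$, and $f_k^\pm\to\pm f$ weakly. Using (2), we get
$$\limsup_k\|y_n-s_k^\pm\|=\limsup_k\|u_k^\pm+t_ne_n\|<R_n,$$
$$\lim_k\big(R_k-\|y_k-s_n^\pm\|\big)=1-\|s_n^\pm\|>0 .$$
Hence an infinite set $N$ of indices can be selected inductively so that
$$\sup\{\|y_n-s_k^\pm\|\mid k\in N,\ k\ne n\}<R_n\quad\text{for every }n\in N. \tag{14}$$
Indeed, the first relation controls the later indices uniformly, and the second controls the finitely many earlier ones.

*Step 3: the contradiction.* Let $S:=\{s_n^\pm\mid n\in N\}$, which is bounded, and let $\lambda_n:=R_n/\Delta_{P_n}(x_n)\to1$. Since $\|y_n-s_n^\pm\|=R_n$, inequality (14) shows that near $y_n$ only the points $s_n^\pm$ contribute to $\Delta_S$. Thus
$$\Delta_S(y_n+\lambda_nz)=\lambda_n\Delta_{P_n}(x_n+z)\quad\text{for all small }z.$$
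It follows that $x_n^*\in\partial\Delta_S(y_n)$ and $c_S(y_n,x_n^*)\le32/(n\lambda_n)\to0$.

By (i), however, $T_S$ is $M$-Lipschitz near the origin for some $M>0$. Since $x_n^*\to0$, Fact 2.1 gives $c_S(y_n,x_n^*)\ge1/(2M)$ for large $n\in N$. This is a contradiction. □

It remains to show that neither assumption on $X$ can be omitted. For $\|u\|=1$ and $f\in J(u)$ put
$$\nu(u,f):=\liminf_{k\to0,\ k\in\ker f}\frac{\|u+k\|-1}{\|k\|^2}.$$

**Fact 6.4.** *Let $X$ be finite dimensional and strictly convex, and suppose that it fails $(P_1)$. Then there are sequences $(u_n,f_n)\to(u,f)$ and $(u_n',f_n')\to(u',f')$, along both of which $\nu\to0$, such that $f\ne f'$ and*
$$[f_n,f_n']\cap\operatorname{conv}(J(u)\cup J(u'))=\emptyset\quad\text{for all }n.$$

*Proof.* By Theorem 4.2 every $T_S$ exists and is continuous. Take a compact $S$ such that $T:=T_S$ is Lipschitz on no neighbourhood of some $x^*\in\mathbb U$. Put $x=T(x^*)$.

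Suppose that $c_S(T(y^*),y^*)\ge c>0$ at all points of a ball around $x^*$ at which $T(y^*)\ne x$. For $y=T(y^*)$ and $z=T(z^*)$ we have
$$\Delta_S(z)-\Delta_S(y)-\langle y^*,z-y\rangle\le\langle z^*-y^*,z-y\rangle .$$
So the pointwise Lipschitz constant of $T$ at those points is at most $1/c$. On any segment in the ball, apply this before the first and after the last point at which $T=x$, or on the whole segment if there is none. It follows that $T$ is Lipschitz on the ball, which is false. Hence there are $y_n^*\to x^*$ with $y_n:=T(y_n^*)\ne x$ and $c_S(y_n,y_n^*)\to0$.

By (3) and the Carathéodory theorem,
$$y_n^*=\sum_{i=0}^{\dim X}\lambda_{n,i}f_{n,i},\qquad f_{n,i}\in J(u_{n,i}),\qquad u_{n,i}=\frac{y_n-s_{n,i}}{\Delta_S(y_n)},$$
where the combination is convex and the points $s_{n,i}\in S$ are farthest from $y_n$. We may assume that all these data converge. Since $\|x^*\|<1$, two indices have positive limiting weights and different limiting functionals. We take the corresponding sequences. The limits of $s_{n,i}$ are farthest from $x$, so the disjointness follows from (3) and Fact 2.3.

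It remains to prove that $\nu\to0$. Drop the index $n$, and put $R=\Delta_S(y)$ and $G(h)=\Delta_S(y+h)-R-\langle y^*,h\rangle$. For every index $l$,
$$G(h)\ge\|Ru_l+h\|-R-\langle y^*,h\rangle\ge\langle f_l-y^*,h\rangle . \tag{15}$$
Let $h\to0$ along a sequence realizing $c_S(y,y^*)<\infty$. The right sides of (15) have weighted mean zero. Hence $\langle f_i-y^*,h\rangle=O(\|h\|^2)$ whenever $\lambda_i>0$. So the vector $k:=h-\langle f_i,h\rangle u_i\in\ker f_i$ satisfies $\|k\|\ge(1-\|y^*\|-o(1))\|h\|$.

Averaging the first inequality in (15) gives
$$G(h)\ge\sum_l\lambda_l\big(\|Ru_l+h\|-R-\langle f_l,h\rangle\big)\ge\lambda_i\big(\|R'u_i+k\|-R'\big),$$
where $R':=R+\langle f_i,h\rangle\to R$. Therefore
$$c_S(y,y^*)\ge\lambda_i(1-\|y^*\|)^2\,\nu(u_i,f_i)/R,$$
which completes the proof. □

**Example 6.5.** *Spaces that have $(P_1)$ but are not 2-uniformly convex exist* (a) *among uniformly smooth planes, and* (b) *in every finite dimension $d\ge3$.*

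*Proof.* (a) Let the unit circle be given by $x_1^2+x_2^4=1$ where $x_1x_2\ge0$, and by $x_1^2+x_2^2=1$ elsewhere. It is $C^1$ and strictly convex. The midpoint of $e_1$ and $(\sqrt{1-t^4},t)$ has norm $1-O(t^4)$ as $t\downarrow0$, so the norm is not 2-uniformly convex.

For each $\varepsilon>0$, the one-sided curvatures of the circle are bounded away from zero outside the two arcs $\pm\{x_1>0,\ 0\le x_2\le\varepsilon\}$. The same is then true of $\nu$. So sequences as in Fact 6.4 would satisfy, up to order, $u=e_1$ and $u'=-e_1$. For large $n$ the second coordinate of $f_n$ would be nonnegative, and that of $f_n'$ nonpositive. Then $[f_n,f_n']$ would meet $[-e_1^*,e_1^*]$, a contradiction.

(b) Write $x=(x_1,\bar x)$ with $\bar x=(x_2,\dots,x_d)$, and let $|\cdot|$ be the Euclidean norm. Put $\chi(t)=t^2$ for $t\le0$ and $\chi(t)=t^4$ for $t\ge0$, and define
$$\varphi(\bar x):=|\bar x|+\chi(x_2)+\sum_{i\ge3}x_i^2,\qquad\Phi(x):=\max\{x_1+\varphi(\bar x),\,-x_1+\varphi(-\bar x)\}.$$
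Take $\{\Phi\le1\}$ as the unit ball. It is strictly convex because $\varphi$ is strictly convex and its boundary contains no segment parallel to $e_1$. We have $J(e_1)=\{(1,g)\mid|g|\le1\}$. For small $t>0$ the point $(1-t-t^4)e_1+te_2$ has norm one, and $e_1^*+e_2^*$ takes the value $1-t^4/2$ at its midpoint with $e_1$. So the norm is not 2-uniformly convex.

For $g\in\partial\varphi(\bar x)$ put
$$\gamma(\bar x,g):=\liminf_{\bar k\to0}\frac{\varphi(\bar x+\bar k)-\varphi(\bar x)-\langle g,\bar k\rangle}{|\bar k|^2}.$$
We claim that, for bounded $\bar x$, the convergence $\gamma(\bar x,g)\to0$ forces $(\bar x,g)\to(0,e_2)$. Let $w$ be a limiting unit direction of a sequence realizing $\gamma(\bar x,g)$.

If $\bar x=0$, the finiteness of $\gamma$ gives $w=g$. Also $\gamma\ge\min\{w_2,0\}^2+\sum_{i\ge3}w_i^2$, so $g\to e_2$. If $\bar x\ne0$, then
$$\gamma\ge\frac{1-\langle w,\bar x/|\bar x|\rangle^2}{2|\bar x|}+\frac12\chi''(x_2)w_2^2+\sum_{i\ge3}w_i^2,$$
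where $\chi''(0):=0$. This gives successively $|w_2|\to1$, then $|x_2|/|\bar x|\to1$, and then $x_2\to0$ with $x_2>0$. The claim follows.

Now let $\|u\|=1$ and $f\in J(u)$, and let $k\in\ker f$ be small. The functional $f$ is a positive multiple of a subgradient of $\Phi$ at $u$. Since $\Phi$ is Lipschitz on bounded sets, $\|u+k\|-1\ge c(\Phi(u+k)-1)$.

If both terms defining $\Phi(u)$ equal one, then $\bar u$ is bounded away from zero. By the claim,
$$\Phi(u+k)-1\ge\max\{c|\bar k|^2,\ |k_1|-C|\bar k|\},$$
so $\nu$ is bounded away from zero at such pairs. Otherwise, up to sign, $f$ is a positive multiple of $(1,g)$ with $g\in\partial\varphi(\bar u)$. Then $k_1=-\langle g,\bar k\rangle$ and $\nu(u,f)\ge c\,\gamma(\bar u,g)$.

Thus the two limits in Fact 6.4 would be $\pm(e_1,e_1^*+e_2^*)$, and $(f_n+f_n')/2\to0$. This is impossible, since $\operatorname{conv}(J(e_1)\cup J(-e_1))$ is a neighbourhood of the origin. □
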